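# When the Interferers Are Learners: The Exact Speed of Analog Over-the-Air Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $M$ cells, each training its own model by analog over-the-air gradient descent (GD). Heavy-tailed interference is usually modeled as an external noise of fixed scale. Here it consists of the gradients sent in the other cells, received through gains of tail index $\alpha\in(1,2)$, so it can weaken as the network learns. For smooth, strongly convex, interpolating losses, reaching error $e^{-\ell}$ takes order $\ell\min\{\ell,\log M\}^{1/(\alpha-1)}$ rounds. In a large network the error therefore decays as the stretched exponential $\exp(-ck^{1-1/\alpha})$. The lower bound allows arbitrary transmitted signals and any linear update common to the servers, including momentum. At condition number one, plain GD attains it with the exact constant. We also find the critical constant learning rate, above which the interference sustains itself forever. Scheduling the cells reduces the number of rounds to order $\ell\min\{\ell,\log M\}$, which is optimal for linear receivers in large networks. A nonlinear receiver needs only $O(\ell)$ rounds.

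## I. Introduction

We consider $M$ edge servers that share one frequency band. Server $i$ works with $N$ agents to minimize $f_i=\frac1N\sum_nf_{i,n}$, whose minimizer is $w_i^*$. The agents send their gradients simultaneously as analog amplitudes, and the server steps along the sum that it receives.

Yang, Chen, Quek and Poor [1] analyze one such cell under $\alpha$-stable interference, which they attribute to concurrent transmitters, and give the rate $O(k^{1-\alpha})$. We ask: *what happens if those transmitters are running the same algorithm?*

An analog signal is as large as the gradient it carries, so each cell's error becomes the other cells' noise. By the scaling rule of stable laws, the strength of that noise is governed by

$$V_k=\frac1M\sum_{i=1}^M\|w_{i,k}-w_i^*\|^\alpha. \tag{1}$$

The exponent is the one that [1] uses to measure convergence. That analysis treats the $\alpha$-th moment of the interference as finite, whereas it diverges logarithmically. Once the loop is closed, this logarithm determines the speed of learning.

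### A. Main Contributions

Put $\Lambda=\min\{\ell,\log M\}$. The table gives the number of rounds needed to bring $V_k$ down to $e^{-\ell}$.

| Servers | Rounds | Error as $M\to\infty$ |
|---|---|---|
| Linear, common coefficients | $\Theta(\ell\Lambda^{1/(\alpha-1)})$ | $\exp(-\Theta(k^{1-1/\alpha}))$ |
| Linear, cell-dependent coefficients | $\Theta(\ell\Lambda)$ | $\exp(-\Theta(\sqrt k))$ |
| Nonlinear | $O(\ell)$ | $\exp(-\Omega(k))$ |

- Theorems 1 and 2 give the first row with its exact constant. The optimal learning rate initially decays as $k^{-1/\alpha}$. The converse holds even if every agent knows all the minimizers and the whole history of the network.
- Theorem 3 shows that a constant learning rate $\eta$ supports $\exp(\Theta(\eta^{1-\alpha}))$ cells. Larger networks never converge. The threshold is sharp at condition number one.
- Theorem 4 gives the second row. Its lower bound assumes $\ell\le M^{1/20}$ and a moment condition that Rayleigh fading satisfies. Proposition 1 gives the third row.

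### B. Prior Art

Analog GD without channel inversion is due to Sery and Cohen [2]. Polynomial rates under external infinite-variance noise appear in [1], [3], [4], and adaptive or clipping receivers in [5], [6]. Inter-cell interference is studied in [7]–[9] through second moments of the aggregation error. With finite variance, noise proportional to the error permits geometric convergence, as in SGD under interpolation [10] and in Schalkwijk–Kailath feedback coding [11]. Theorem 4 shows that no linear scheme retains this property uniformly in $M$ under heavy-tailed coupling.

The closest mathematical work concerns random matrices. Cohen and Newman [12] computed the Lyapunov exponent of products of matrices with i.i.d. stable entries. Kuśmierz, Ogawa and Toyoizumi [13] observed that an infinite neural network with Cauchy weights and a tanh-like activation has no stable quiescent state. Xie, Mihalas and Kuśmierz [14] found that finite networks have one, below a gain of order $(\log M)^{-1/\alpha}$. The logarithmic instability itself is thus known. The models in these works have no controlled signal. Here a descent step competes with the instability, which changes the critical exponent to $1/(\alpha-1)$, and we optimize over all causal transmission strategies. We are not aware of earlier convergence rates or converses for this problem.

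Throughout, $\|\cdot\|$ is the Euclidean norm, $a\wedge b=\min\{a,b\}$, and $\alpha'=\alpha/(\alpha-1)$. Section II sets up the model, Section III treats common learning rates, and Section IV treats the other receivers. Proofs are in the Appendix.

## II. System Model

### A. Setting

There are $M\ge4$ cells. Cell $i$ has a closed convex domain $\mathcal W_i\subset\mathbb R^d$ with

$$B(w_i^*,1)\subset\mathcal W_i\subset B(w_i^*,D).$$

Write $\Delta_{i,k}=w_{i,k}-w_i^*$. The initial model lies in $\mathcal W_i$ and has $\|\Delta_{i,0}\|\ge1$. A bounded domain is what makes strong convexity compatible with the bounded gradients assumed in [1].

### B. Analog Over-the-Air Model Training

In round $k\ge0$, agent $n$ of cell $i$ sends $x_{i,n,k}\in\mathbb R^d$. With $J=N(M-1)$, the matched filters of server $i$ output $g_{i,k}=u_{i,k}+\xi_{i,k}$, where

$$u_{i,k}=\frac1N\sum_nh_{i,n,k}\,x_{i,n,k},\qquad \xi_{i,k}=J^{-1/\alpha}\sum_{j\ne i}\sum_nA_{i,j,n,k}\,x_{j,n,k}. \tag{2}$$

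The fading coefficients are copies of a variable $h$ with mean $\mu>0$ and finite variance. The cross gains are copies of a variable $A$. All of them are independent. The network is interference limited, so thermal noise is omitted.

Analog over-the-air GD sends $x_{i,n,k}=\nabla f_{i,n}(w_{i,k})$ and sets

$$w_{i,k+1}=\Pi_{\mathcal W_i}(w_{i,k}-\eta_kg_{i,k}). \tag{3}$$

The lower bounds apply to a much larger class. Let $\mathcal F_k$ contain all gains from rounds before $k$, together with any independent randomization.

**Definition 1.** In a *linear scheme*, the signals $x_{i,n,k}$ are arbitrary $\mathcal F_k$-measurable vectors. The model $w_{i,k+1}$ is either $w_{i,k}-\eta_{i,k}g_{i,k}$ or its projection onto $\mathcal W_i$, where the $\eta_{i,k}$ are deterministic real numbers. The scheme is *uniform* if $\eta_{i,k}$ does not depend on $i$.

*Remark 1.* The signals may depend on the minimizers and have no power limit. This covers local training, clipping and error feedback at the agents. It also covers unprojected momentum and iterate averaging at the servers. Their output has the form $w_{i,0}-\sum_k\eta_kg_{i,k}$, and its partial sums can serve as $w_{i,k}$.

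A projection does not change $\|\Delta_{i,k+1}\|\wedge1$, because it only moves points outside $\mathcal W_i$ to the boundary.

### C. Heavy-Tailed Interference

**Assumption 1.** The variable $A$ is symmetric, $1<\alpha<2$, and there are $\zeta,c>0$ such that, uniformly in $t>0$ and $s\in\mathbb R$,

$$\vartheta(t):=\mathbb E\big[|A|^\alpha;\,|A|^\alpha\le t\big]=\zeta\log^+t+O(1),\qquad |\mathbb Ee^{\mathrm isA}|\le(1+c|s|^\alpha)^{-1/2}. \tag{4}$$

This assumption is in force throughout. Two cases motivate it.

- If $A$ is symmetric $\alpha$-stable with scale $\delta$, then (4) holds with $\zeta=\frac2\pi\Gamma(\alpha)\sin(\frac{\pi\alpha}2)\delta^\alpha$. Given the past, the interference is exactly $\alpha$-stable.
- Place each interferer uniformly in a disc of area $J/\nu$ around the server, with amplitude path loss $r^{-2/\alpha}$ and a random sign. Then $A=\pm(\zeta/U)^{1/\alpha}$, with $U$ uniform on $(0,1)$ and $\zeta=\pi\nu$. Its characteristic function is $1-(c'+o(1))|s|^\alpha$ near zero, has modulus below one elsewhere, and is $O(1/|s|)$ at infinity. Hence (4) holds.

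## III. Convergence Analysis

### A. Preliminaries

Statements about GD use the following condition. The converses for linear schemes do not.

**Assumption 2.** There are $0<\gamma\le\lambda$ such that, for all $i,n$ and $w\in\mathcal W_i$,

$$\langle\nabla f_i(w),w-w_i^*\rangle\ge\gamma\|w-w_i^*\|^2,\qquad\|\nabla f_{i,n}(w)\|\le\lambda\|w-w_i^*\|.$$

This holds if $f_i$ is $\gamma$-strongly convex, the $f_{i,n}$ are $\lambda$-smooth, and the model interpolates, meaning $\nabla f_{i,n}(w_i^*)=0$. Put $\kappa=\lambda/\gamma$.

Positive constants $c,C,\Lambda_0,\eta_0$ may depend on the laws of $h$ and $A$, on $N,D,\gamma,\lambda$, and on a tolerance $\varepsilon$ when one is given. They never depend on $M,d,\ell,k$ or the scheme.

**Lemma 1.** *Let $\xi=\sum_jA_jz_j$ be a finite sum with deterministic $z_j\in\mathbb R^d$ and independent copies $A_j$ of $A$. Call $T=\sum_j\|z_j\|^\alpha>0$ its weight. For $b,s>0$:*

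*(a) $\mathbb E[\|\xi\|^\alpha\wedge b]\le\bar T(\zeta\log^+(b/\bar T)+C)$ for every $\bar T\ge T$;*

*(b) $c(1\wedge T/s)\le\mathbb P(\|\xi\|^\alpha>s)\le CT/s$;*

*(c) $\sup_z\mathbb P(\|z+\xi\|^\alpha\le s)\le C(s/T)^{1/2}$.*

*Proof.* Given in Appendix A. ∎

Informally, a step of relative size $y$ removes a fraction $\alpha\mu y$ of the error. The interference returns a fraction $\zeta xy^\alpha$, where $x$ is the logarithmic range between the present error and the largest relevant hit. The best net progress is

$$\psi(x)=\max_{y\ge0}\{\alpha\mu y-\zeta xy^\alpha\}=(\alpha-1)\mu\Big(\frac{\mu}{\zeta x}\Big)^{1/(\alpha-1)}. \tag{5}$$

The range is limited by the size of the domain and by the number of cells. Accordingly, define

$$K^*(\ell,M)=\int_0^\ell\frac{dx}{\psi(x\wedge\log M)}=\frac{(\zeta/\mu^\alpha)^{1/(\alpha-1)}}{\alpha-1}\int_0^\ell(x\wedge\log M)^{1/(\alpha-1)}dx. \tag{6}$$

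Then $K^*\asymp\ell\Lambda^{1/(\alpha-1)}$, and a change of variables gives

$$K^*(s\ell,M)\le s^{\alpha'}K^*(\ell,M),\qquad s\ge1. \tag{7}$$

### B. Convergence Rate of Analog Over-the-Air GD

**Lemma 2.** *Under Assumption 2, run (3), fix $p\in[\frac12,1)$, and put $m_k=\mathbb EV_k^p$. If $y=\lambda\eta_k\in(0,1]$, then for every $L\ge0$,*

$$m_{k+1}\le\Big[1-p\Big(\frac{\alpha\mu y}{\kappa}-\zeta(L\wedge\log M)y^\alpha\Big)+C_py^\alpha\log\frac ey\Big]m_k+Cy^\alpha e^{-pL}\mathbf 1\{L<\log M\}. \tag{8}$$

**Theorem 1.** *Under Assumption 2, run (3) with*

$$\eta_k=\frac1\lambda\max\Big\{\big(\alpha\zeta(k+1)\big)^{-1/\alpha},\ \Big(\frac{\mu}{\kappa\zeta\log M}\Big)^{1/(\alpha-1)}\Big\}. \tag{9}$$

*For every $\varepsilon>0$ there is $\Lambda_0$ such that, if $\Lambda\ge\Lambda_0$, then*

$$\mathbb EV_K\le e^{-\ell}\quad\text{for all }K\ge(1+\varepsilon)\kappa^{\alpha'}K^*(\ell,M).$$

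*Proof.* Both statements are proved in Appendix B. ∎

*Remark 2.* Until the error reaches $1/M$, the theorem reads

$$\mathbb EV_k\le\exp\Big(-(1-o(1))\frac{\mu}{\kappa\zeta^{1/\alpha}}(\alpha k)^{1-1/\alpha}\Big). \tag{10}$$

Afterwards the decay is geometric, at a rate of order $(\log M)^{-1/(\alpha-1)}$. The tail index, which sets a polynomial degree in [1], now sets the stretching exponent.

### C. Optimality of the Convergence Rate

Fix a concave, nondecreasing $C^2$ function $\chi$ that equals $t$ on $[0,\frac12]$ and is constant on $[1,\infty)$. Put

$$\phi(z)=\chi(\|z\|^\alpha),\qquad S_k=\frac1M\sum_i\phi(\Delta_{i,k})\le V_k\wedge1,\qquad q=\frac{\alpha-1}{8\alpha}.$$

Projections do not affect $S_k$, and $S_0\ge\frac12$.

**Lemma 3.** *In a uniform linear scheme, condition on $\mathcal F_k$ with $S=S_k>0$, and put*

$$R=\frac{S_{k+1}}S,\qquad y^\alpha=\frac{|\eta_k|^\alpha}{MNS}\sum_{i,n}\|x_{i,n,k}\|^\alpha,\qquad\Lambda_S=\log\frac1S\wedge\log M.$$

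*For every $\varepsilon\in(0,1)$ there are $\Lambda_0$ and $c$ such that:*

*(a) $\mathbb ER^{-q}\le C$ always, so that $S_{k+1}>0$ almost surely;*

*(b) if $\Lambda_S\ge\Lambda_0$, then $\mathbb ER^{-q}\le1+(1+\varepsilon)q\,\psi(\Lambda_S)$;*

*(c) if also $\zeta\Lambda_Sy^{\alpha-1}\ge(1+\varepsilon)\alpha\mu$, then $\mathbb ER^{-q}\le1-c(y\wedge1)$.*

*Proof.* Given in Appendix C. ∎

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $\Lambda_0$ and $c$ such that, if $\Lambda\ge\Lambda_0$, every uniform linear scheme satisfies*

$$\mathbb P(V_K\le e^{-\ell})\le\mathbb P(S_K\le e^{-\ell})\le e^{-c\ell}\quad\text{for all }K\le(1-\varepsilon)K^*(\ell,M).$$

*Proof.* Given in Appendix D. ∎

*Remark 3.* For $\kappa=1$, Theorems 1 and 2 agree up to a factor $1+o(1)$. Neither momentum nor any causal coding at the agents then improves the leading constant of plain GD. For general $\kappa$, GD is within a factor $\kappa^{\alpha'}$ of the limit. We do not claim that this factor is sharp.

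For GD, the slowdown affects almost every cell, so it is not an artifact of the average in (1).

**Corollary 1.** *In the setting of Theorem 2, run (3) under Assumption 2 with $\eta_K\ge e^{-\sqrt\ell}$. The expected fraction of cells with $\|\Delta_{i,K+1}\|^\alpha\le e^{-\ell}$ is at most $1/M+e^{-c\ell}$.*

*Proof.* Given in Appendix D. ∎

### D. The Critical Learning Rate

**Theorem 3.** *Under Assumption 2, run (3) with a constant learning rate $\eta$, and put*

$$L_-=\frac{\alpha\mu}{\kappa\zeta(\lambda\eta)^{\alpha-1}},\qquad L_+=\kappa^\alpha L_-=\frac{\alpha\mu}{\zeta(\gamma\eta)^{\alpha-1}}.$$

*For every $\varepsilon\in(0,1)$ there are $c$ and $\eta_0$ such that the following hold for $0<\eta\le\eta_0$.*

*(a) For every $M$, $\limsup_k\mathbb EV_k\le e^{-(1-\varepsilon)L_-}$. If $\log M\le(1-\varepsilon)L_-$, then $\mathbb EV_k\le D^\alpha e^{-c\eta k}$.*

*(b) If $\log M\ge(1+\varepsilon)L_+$, then $\mathbb P(V_k\to0)=0$. In every round, the expected fraction of cells with $\|\Delta_{i,k}\|^\alpha\le e^{-(1+\varepsilon)L_+}$ is at most $e^{-cL_+}$.*

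*Proof.* Given in Appendix E. ∎

*Remark 4.* For $\kappa=1$ the critical learning rate is

$$\eta_c\sim\frac1\lambda\Big(\frac{\alpha\mu}{\zeta\log M}\Big)^{1/(\alpha-1)}.$$

Above it the network has an error floor although it has no external noise. On the logarithmic scale, this floor is the reciprocal of the largest number of cells that $\eta$ supports.

## IV. Scheduling and Nonlinear Reception

### A. Cell-Dependent Linear Receivers

Servers with different coefficients can take turns. This removes the tail index from the exponent, but it does not restore geometric convergence.

**Theorem 4.** *There are $c,C,\Lambda_0$ such that the following hold for $\Lambda\ge\Lambda_0$.*

*(a) Under Assumption 2, time-shared GD attains $\mathbb EV_K\le e^{-\ell}$ with $K\le C\ell\Lambda$.*

*(b) Suppose that $\mathbb E|h|^{\alpha'}<\infty$ and $\ell\le M^{1/20}$. Every linear scheme with $K\le c\ell\Lambda$ satisfies $\mathbb P(V_K\le e^{-\ell})\le e^{-\sqrt M}$.*

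*Proof.* Given in Appendix F. ∎

### B. A Nonlinear Receiver

The robust selection rule of Nemirovski and Yudin [15], [16] shows that linearity is the obstruction. Keep the models fixed for $3n_0$ rounds, in which the agents repeat their gradients. Each server forms three averages of $n_0$ received vectors. It then uses either member of the closest pair in place of $g_{i,k}$ in (3).

**Proposition 1.** *Under Assumption 2, with $\eta=\gamma/(\mu\lambda^2)$ and a sufficiently large constant $n_0$, this receiver satisfies $\mathbb EV_k\le Ce^{-ck}$ for every $M$.*

*Proof.* Given in Appendix G. ∎

## V. Conclusion

When heavy-tailed interference comes from other learners, it can vanish as they converge, but linear receivers cannot make it vanish geometrically in a large network. For common coefficients we obtained the exact speed limit, and showed that plain GD attains it at condition number one. Three questions remain open.

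- *What if the cross gains are fixed in time?* The proofs use fresh gains in every round. A persistent strong interferer may lead to a different law.
- *What if each server adapts its learning rate to its own observations?* Such receivers lie outside Definition 1.
- *What is the constant under scheduling?* Theorem 4 gives only the order, and its converse requires $\ell\le M^{1/20}$.

## Appendix

### A. Proof of Lemma 1

By (4), $\vartheta(2t)-\vartheta(t)\le C$ for all $t>0$. Summing over dyadic ranges gives $\mathbb P(|A|^\alpha>t)\le C/t$ and $\mathbb E[A^2;|A|^\alpha\le t]\le Ct^{2/\alpha-1}$. For $t\ge1$ and a large $C$ we also have $\vartheta(Ct)-\vartheta(t)\ge1$, so $\mathbb P(|A|^\alpha>t)\ge c/t$. With $v_j=A_jz_j$, rescaling yields

$$\sum_j\mathbb P(\|v_j\|^\alpha>s)\le\frac{CT}s,\qquad\sum_j\mathbb E[\|v_j\|^2;\|v_j\|^\alpha\le s]\le CTs^{2/\alpha-1}, \tag{11}$$

$$\sum_j\mathbb E[\|v_j\|^\alpha;\,s<\|v_j\|^\alpha\le b]=T\big(\zeta\log(b/s)+O(1)\big),\qquad T\le s\le b. \tag{12}$$

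Concavity and the parallelogram law give

$$\tfrac12\big(\|z+v\|^\alpha+\|z-v\|^\alpha\big)\le\|z\|^\alpha+\|v\|^\alpha. \tag{13}$$

(a) We may assume $b>\bar T$. The event that some $\|v_j\|^\alpha$ exceeds $b$ contributes at most $CT$. By (11), the sum of the terms with $\|v_j\|^\alpha\le\bar T$ has second moment at most $C\bar T^{2/\alpha}$, hence $\alpha$-th moment at most $C\bar T$. Condition on the $|A_j|$ and add the terms with $\bar T<\|v_j\|^\alpha\le b$ one at a time, using (13). By (12), they contribute at most $T(\zeta\log(b/\bar T)+C)$.

(b) For the upper bound, truncate at $s$ and use (11) and Chebyshev's inequality. For the lower bound we may assume $s\ge T$, so that $\sum_j\mathbb P(\|v_j\|^\alpha>s)\ge cT/s$. Now use independence and Lévy's inequality for independent symmetric vectors [17, Prop. 2.3], which states that $\mathbb P(\max_j\|v_j\|>t)\le2\mathbb P(\|\sum_jv_j\|>t)$.

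(c) Let $G$ be an independent standard Gaussian vector, and let $r=s^{1/\alpha}$. By (4),

$$\mathbb Ee^{-\|z+\xi\|^2/(2r^2)}=\mathbb Ee^{\mathrm i\langle G,z+\xi\rangle/r}\le\mathbb E\Big(1+\frac cs\sum_j|\langle G,z_j\rangle|^\alpha\Big)^{-1/2}\le\mathbb E\Big(\frac{cT}s|G_1|^\alpha\Big)^{-1/2}.$$

The last step is Jensen's inequality with weights $\|z_j\|^\alpha/T$. The expectation is finite because $\alpha<2$. The left side is at least $e^{-1/2}\mathbb P(\|z+\xi\|\le r)$. ∎

### B. Proofs of Lemma 2 and Theorem 1

*Lemma 2.* For later use, suppose that $M'\le M$ cells run (3) while the others are silent. Let $V>0$ and $V'$ be their average errors before and after the round, and condition on the past. Assumption 2 gives

$$\mathbb E\|\Delta_i-\eta u_i\|^2\le(1-2\mu y/\kappa+y^2\mathbb Eh^2)\|\Delta_i\|^2.$$

By concavity, $\mathbb E\|\Delta_i-\eta u_i\|^\alpha\le a\|\Delta_i\|^\alpha$ with $a=1-\alpha\mu y/\kappa+Cy^2$. The weight of $\eta\xi_i$ is at most $\theta V$, where $\theta=y^\alpha M'/(M-1)$.

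The new error has norm at most $D\wedge\|\Delta_i-\eta u_i-\eta\xi_i\|$. Multiply the $\xi_i$ by independent signs, which preserves their joint law, and average over the signs and the fading. By (13) and Jensen's inequality,

$$\mathbb E(V')^p\le\mathbb E\Big(aV+\frac1{M'}\sum_i\big(\|\eta\xi_i\|^\alpha\wedge D^\alpha\big)\Big)^p.$$

Put $b=D^\alpha\wedge M'V$. Each summand is at most

$$\|\eta\xi_i\|^\alpha\wedge b+\|\eta\xi_i\|^\alpha\mathbf 1\{\|\eta\xi_i\|^\alpha>M'V\}.$$

By subadditivity of $t^p$ and Lemma 1(b), the second terms contribute at most $C\theta V^p/(1-p)$. For the rest, use $t^p\le V^p+pV^{p-1}(t-V)$ and Lemma 1(a). This gives

$$\mathbb E(V')^p\le V^p\Big[1-p(1-a)+p\zeta\theta\Big(\log\frac{D^\alpha}V\wedge\log M\Big)+C_p\theta\log\Big(e+\frac1\theta\Big)\Big]. \tag{14}$$

Applying $\log t\le t^p/p$ to $t=D^\alpha e^{-L}/V$ gives

$$V^p\Big(\log\frac{D^\alpha}V\wedge\log M\Big)\le V^p(L\wedge\log M)+Ce^{-pL}\mathbf 1\{L<\log M\}. \tag{15}$$

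Take $M'=M$. Since $\log M/(M-1)\le1$, replacing $\theta$ by $y^\alpha$ only changes $C_p$. Taking expectations proves (8). ∎

*Theorem 1.* Choose $p\in[\frac12,1)$ with $p^3(1+\varepsilon)^{1/\alpha'}>1$. Define $L_k$ by $\kappa^{\alpha'}K^*(L_k,M)=k+1$. While $L_k\le\log M$, this means $L_k=\frac\mu\kappa\zeta^{-1/\alpha}(\alpha(k+1))^{1/\alpha'}$. Hence (9) is the choice

$$y_k=\lambda\eta_k=\Big(\frac{\mu}{\kappa\zeta(L_k\wedge\log M)}\Big)^{1/(\alpha-1)}.$$

Since $\psi$ is decreasing,

$$\psi_k:=\frac{\alpha\mu y_k}\kappa-\zeta(L_k\wedge\log M)y_k^\alpha=\frac{(\alpha-1)\mu y_k}\kappa=\kappa^{-\alpha'}\psi(L_k\wedge\log M)\ge L_{k+1}-L_k.$$

We have $y^\alpha\log(e/y)=o(y)$ as $y\to0$. So there is a constant $k_0$ such that, for $k\ge k_0$ and large $M$, we have $\psi_k\le1$ and, by (8) with $L=L_k$,

$$m_{k+1}\le(1-p^2\psi_k)m_k+(p^2-p^3)\psi_ke^{-pL_k}.$$

If $m_k\le Be^{-p^3L_k}$ with $B\ge1$, then

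$$m_{k+1}\le Be^{-p^3L_k}(1-p^3\psi_k)\le Be^{-p^3L_{k+1}}.$$

The induction starts with $B=D^\alpha e^{L_{k_0}}$, which is independent of $M$ for large $M$. Therefore $\mathbb EV_K\le D^{\alpha(1-p)}m_K\le Ce^{-p^3L_K}$. By (7), the assumed bound on $K$ gives $L_K\ge(1+\varepsilon)^{1/\alpha'}\ell$. The theorem follows for large $\ell$. ∎

### C. Proof of Lemma 3

Absorb $\eta_k$ into the signals, and write $\Lambda$ for $\Lambda_S$ in this proof. We may assume $y>0$, since otherwise $R=1$. Put $P_i=\frac1N\sum_n\|x_{i,n}\|^\alpha$. The weight of $\xi_i$ is $T_i=\frac1{M-1}\sum_{j\ne i}P_j$. Both $P_i$ and $T_i$ have average $T=y^\alpha S$. Moreover $T_i\le2T$ for all $i$, and $T_i\ge T/2$ for all but at most one $i$.

**Step 1: truncation.** Put $b=1\wedge2MS$ and $\phi_b(z)=b\chi(\|z\|^\alpha/b)$. Then $\Lambda\le\log(b/S)\le\Lambda+\log2$, and concavity gives $\phi_b\le\phi$. Also $\phi_b(\Delta_i)=\phi(\Delta_i)$. Indeed, if $b<1$, then $\phi(\Delta_i)\le MS=b/2$, so both equal $\|\Delta_i\|^\alpha$. Hence

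$$R\ge1+Y,\qquad Y=\frac1{MS}\sum_i\big[\phi_b(\Delta_i-u_i-\xi_i)-\phi_b(\Delta_i)\big],$$

and the summands are independent. We need three inequalities:

$$\|\nabla\phi_b(z)\|\le\alpha\phi_b(z)^{1/\alpha'}, \tag{16}$$

$$\phi_b(z+v)\ge\phi_b(z)+\langle\nabla\phi_b(z),v\rangle-C\|v\|^\alpha, \tag{17}$$

$$\frac{\phi_b(z+v)+\phi_b(z-v)}2-\phi_b(z)\ge\big(\|v\|^\alpha-\phi_b(z)\big)_+\mathbf 1\{\|v\|^\alpha\le\tfrac b8\}-C\big(b\wedge b^{1-2/\alpha}\|v\|^2\big). \tag{18}$$

By scaling it suffices to check them for $b=1$. The first follows from $\chi'(t)\le\chi(t)/t\le1$. The function $\phi$ is $C^1$, is convex where $\|z\|^\alpha\le\frac12$, and elsewhere has a Hessian bounded independently of $d$. Thus its first-order Taylor remainder is at least $-C\|v\|^2$. Together with $0\le\phi\le1$ and (16), this proves (17). It also proves (18) when the first term on the right vanishes. If that term is positive, then $\|z\|<\|v\|$ and $\|z\pm v\|^\alpha\le\frac12$, and convexity gives $\frac12(\|v+z\|^\alpha+\|v-z\|^\alpha)\ge\|v\|^\alpha$.

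**Step 2: variance and a first bound on the mean.** By (16), the square of the $i$-th summand is at most $Cb^2(1\wedge b^{-2/\alpha}\|u_i+\xi_i\|^2)$. Since $\mathbb E\|u_i\|^\alpha\le CP_i$, Lemma 1(b) gives $\mathbb P(\|u_i+\xi_i\|^\alpha>s)\le C(P_i+T_i)/s$. As $2/\alpha>1$, the second moment of the summand is at most $Cb(P_i+T_i)$. Using $b\le2MS$, we get

$$\operatorname{Var}Y\le Cy^\alpha. \tag{19}$$

By (16), (17) and Hölder's inequality,

$$\frac1M\sum_i\big[\mathbb E\phi_b(\Delta_i-u_i)-\phi_b(\Delta_i)\big]\ge-\alpha\mu S^{1/\alpha'}T^{1/\alpha}-CT.$$

Now subtract the symmetric terms $v_j$ of $\xi_i$ one at a time, applying (18) to each. By (11), the negative terms in (18) total at most $CT_i$. So

$$\mathbb EY\ge-\alpha\mu y-Cy^\alpha+\frac1{MS}\sum_iI_i, \tag{20}$$

where $I_i\ge0$ is the total expectation of the first terms on the right of (18).

**Step 3: negative moments.** Let $t<\frac14$. If $S_{k+1}\le t$, then at least $M/2$ cells have $\|\Delta_i-u_i-\xi_i\|^\alpha\le2t$, and at least $M/4$ of these have $T_i\ge T/2$. Lemma 1(c) and Markov's inequality give $\mathbb P(S_{k+1}\le t)\le C(t/T)^{1/2}$. Consequently, for all $r>0$,

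$$\mathbb P(R\le r)\le C\Big(\frac r{y^\alpha\wedge S^{-1}}\Big)^{1/2},\qquad\mathbb ER^{-1/4}\le C(y^\alpha\wedge S^{-1})^{-1/4}. \tag{21}$$

If $y$ is below a small constant, then (19) and (20) give $\mathbb P(R\le\frac12)\le Cy^\alpha$. In that case, for $r\le\frac12$,

$$\mathbb P(R\le r)\le C\min\{y^\alpha,(r/y^\alpha)^{1/2}\}\le Cr^{1/3}.$$

For the remaining $y$ use (21). In all cases $\mathbb ER^{-1/4}\le C$, which proves (a).

By (21), we can also fix a constant $y_1\ge1$ such that $\mathbb ER^{-1/4}\le\frac12$ whenever $y\ge y_1$ and $\Lambda$ is large. This proves (b) and (c) for $y\ge y_1$. Assume from now on that $y\le y_1$.

**Step 4: the logarithmic gain.** Put $s=\Lambda S$. For large $\Lambda$ we have $T_i\le s\le b/8$. Concavity of $\chi$ gives $\phi_b(z+v)\le2\phi_b(z)+2\phi_b(v)$. Combining this with Lemma 1(a) for $\bar T=2y_1^\alpha S$, every partial sum $Z=\Delta_i-u_i-\sum_{l<j}v_l$ satisfies

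$$\mathbb E\phi_b(Z)\le B_i:=C\big(\phi(\Delta_i)+P_i+\Lambda S\big).$$

The average of the $B_i$ is at most $Cs$. In $I_i$, keep only the events $s<\|v_j\|^\alpha\le b/8$. Since $v_j$ is independent of $Z$, (11) and (12) give

$$I_i\ge T_i\Big(\zeta\log\frac b{8s}-C\Big)-\frac{CTB_i}s.$$

Substituting into (20), we obtain

$$\mathbb EY\ge m:=-\alpha\mu y+\zeta\Lambda'y^\alpha,\qquad\Lambda'=\Lambda-\log\Lambda-C.$$

**Step 5: conclusion.** For large $\Lambda$, (5) gives

$$1+m\ge1-\psi(\Lambda'/2)+\tfrac12\zeta\Lambda'y^\alpha\ge\tfrac12(1+\zeta\Lambda'y^\alpha).$$

Put $X=(Y-\mathbb EY)/(1+m)$. Then $R\ge(1+m)(1+X)$, and (19) gives $\mathbb EX^2\le C(y^\alpha\wedge\Lambda^{-1})$.

For $X\ge-\frac12$ we have $(1+X)^{-q}\le1-qX+CX^2$. The right side is also positive for $X<-\frac12$. On that event we bound $R^{-q}$ using Hölder's inequality, Step 3 and Chebyshev's inequality. Thus

$$\mathbb ER^{-q}\le(1+m)^{-q}+C\,\mathbb EX^2+C(\mathbb EX^2)^{1-4q}.$$

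Since $1-4q>1/\alpha$, the last two terms are $o(1)\,y$ as $\Lambda\to\infty$, uniformly in $y\le y_1$.

If $\zeta\Lambda y^{\alpha-1}\ge(1+\varepsilon)\alpha\mu$, then $m\ge\varepsilon\alpha\mu y/2$ for large $\Lambda$, so $\mathbb ER^{-q}\le1-cy$. This proves (c), and (b) in this case. Otherwise $y\le C\psi(\Lambda)$. Since $m\ge-\psi(\Lambda')=-(1+o(1))\psi(\Lambda)$, we get $\mathbb ER^{-q}\le1+(q+o(1))\psi(\Lambda)$, which proves (b). ∎

### D. Proofs of Theorem 2 and Corollary 1

*Theorem 2.* Choose $\delta>0$ and an integer $n\ge2$ with $(1-2\delta)(1-1/n)^{\alpha'}>1-\varepsilon$. Put

$$Z_k=\log(1/S_k),\qquad\ell_j=j\ell/n,\qquad\psi_j=\psi(\ell_j\wedge\log M).$$

For $1\le j<n$ and $0\le s<t\le K$, consider the event

$$Z_s<\ell_j,\qquad Z_k\ge\ell_j\ \text{ for }s<k<t,\qquad Z_t\ge\ell_{j+1}.$$

Apply Lemma 3(a) to round $s$, and Lemma 3(b) with tolerance $\delta$ to the later rounds. Markov's inequality for $e^{q(Z_t-Z_s)}$ bounds the probability of the event by

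$$C\exp\big(-q\ell/n+(1+\delta)q\psi_j(t-s-1)\big).$$

Call the event *fast* if $t-s-1\le(1-2\delta)\ell/(n\psi_j)$. A fast event has probability at most $Ce^{-q\delta\ell/n}$. There are at most $nK^2\le C\ell^{2\alpha'}$ of them, so with probability at least $1-e^{-c\ell}$ none occurs.

Suppose that none occurs and that $Z_K\ge\ell$. Let $k_j$ be the first time that $Z_k\ge\ell_j$, and note that $Z_0\le\log2<\ell_1$. The last time $s<k_{j+1}$ with $Z_s<\ell_j$ satisfies $s\ge k_j-1$. Hence $k_{j+1}-k_j>(1-2\delta)\ell/(n\psi_j)$. Summing, and using monotonicity of $\psi$ and then (7),

$$K\ge(1-2\delta)K^*\big((1-1/n)\ell,M\big)>(1-\varepsilon)K^*(\ell,M).$$

This contradicts the hypothesis. ∎

*Corollary 1.* For GD, Assumption 2 gives $\frac1N\sum_n\|\nabla f_{i,n}\|^\alpha\ge\|\nabla f_i\|^\alpha\ge\gamma^\alpha\|\Delta_i\|^\alpha$. In the notation of Lemma 3,

$$y\ge\gamma\eta_k. \tag{22}$$

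So in all but at most one cell, $\eta_k\xi_{i,k}$ has weight at least $(\gamma\eta_k)^\alpha S_k/2$. For $t<1$ and $s>0$, Lemma 1(c) yields

$$\frac1M\sum_i\mathbb P(\|\Delta_{i,k+1}\|^\alpha\le t)\le\frac1M+\mathbb P(S_k\le s)+C\Big(\frac t{\eta_k^\alpha s}\Big)^{1/2}. \tag{23}$$

Take $k=K$, $t=e^{-\ell}$ and $s=e^{-\ell'}$, where $\ell'=(1-\varepsilon/2)^{1/\alpha'}\ell$. By (7), $K\le(1-\varepsilon/2)K^*(\ell',M)$, so Theorem 2 bounds the second term. The third term is exponentially small in $\ell$. ∎

### E. Proof of Theorem 3

(a) Use (8) with $p=1-\varepsilon/2$ and $L=pL_-$. For small $\eta$,

$$m_{k+1}\le(1-c\eta)m_k+C\eta^\alpha e^{-p^2L_-}\mathbf 1\{L<\log M\}.$$

Both claims follow from $\mathbb EV_k\le D^{\alpha(1-p)}m_k$ and $p^2>1-\varepsilon$.

(b) Put $L=(1+\varepsilon/2)L_+$. When $S_k\le e^{-L}$, (22) shows that Lemma 3(c) applies with tolerance $\varepsilon/2$. Otherwise use Lemma 3(a). Together they give

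$$\mathbb ES_{k+1}^{-q}\le(1-c\eta)\mathbb ES_k^{-q}+Ce^{qL},$$

so $\sup_k\mathbb ES_k^{-q}\le Ce^{qL}/\eta$. By Fatou's lemma, $\mathbb P(V_k\to0)=0$.

With $s=e^{-(1+3\varepsilon/4)L_+}$, Markov's inequality gives $\mathbb P(S_k\le s)\le C\eta^{-1}e^{-q\varepsilon L_+/4}$. Apply (23) with $t=e^{-(1+\varepsilon)L_+}$, noting that $\log(1/\eta)=o(L_+)$ and $1/M\le e^{-L_+}$. Round zero is covered by $\|\Delta_{i,0}\|\ge1$. ∎

### F. Proof of Theorem 4

(a) Divide the cells into $G=\lceil C_1\Lambda\rceil$ groups of size at most $2M/G$. The groups train one after another, and inactive cells neither transmit nor update. Choose a constant $y\le1$ for which $a\le1-2c_0$ in (14), with $c_0>0$. For the active group, $\theta\le4/G$.

Use (14) and (15) with $p=\frac12$ and $L=4\ell$. For large $C_1$, the group's moments satisfy

$$m_{k+1}\le(1-c_0/2)m_k+Ce^{-2\ell}.$$

So each group needs $O(\ell)$ rounds.

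(b) By adding idle rounds, assume that $K=\lfloor c_1\ell\Lambda\rfloor$, where $c_1\le1$ is chosen last. The constants $c,C$ below do not depend on $c_1$. For large $\Lambda$ we have $\ell\le K\le\ell^2\le M^{1/10}$. Define

$$T_k=\frac1{MN}\sum_{i,n}\|x_{i,n,k}\|^\alpha,\qquad e_{i,k}=\frac1{NT_k}\sum_n\|x_{i,n,k}\|^\alpha,\qquad\mathcal E_i=\sum_{k<K}e_{i,k},$$

with $e_{i,k}=0$ if $T_k=0$. The average of the $\mathcal E_i$ is at most $K$. We show that success forces this average to be at least $c\ell\Lambda$.

**Step 1: independent variables.** Put $\sigma_{i,k}=|\eta_{i,k}|T_k^{1/\alpha}$ and $H_{i,k}=\max_n|h_{i,n,k}|$. Given the past and the current fading, the $\xi_{i,k}$ are independent and symmetric.

Let $U_{i,k}$ be the conditional upper-tail probability of $\|\xi_{i,k}\|$ at its observed value, randomized at atoms so that it is uniform. Let $s_{i,k}$ be the sign of $\langle\Delta_{i,k}-\eta_{i,k}u_{i,k},-\eta_{i,k}\xi_{i,k}\rangle$, with ties broken by a fair coin. Conditionally, these are independent uniform variables and fair signs. Hence all the $U_{i,k},s_{i,k},H_{i,k}$ are mutually independent.

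By Lemma 1(b), $\|\xi_{i,k}\|^\alpha\le CT_k/U_{i,k}$. If $e_{i,k}\le M/2$, the weight of $\xi_{i,k}$ is at least $T_k/2$, so $U_{i,k}<c$ implies $\|\xi_{i,k}\|^\alpha\ge cT_k/U_{i,k}$. Drop the index $i$ and put $\rho_k=\|\Delta_k\|\wedge1$. Then $\rho_0=1$ and

$$\rho_{k+1}\ge\rho_k-\sigma_kH_ke_k^{1/\alpha}-C\sigma_kU_k^{-1/\alpha}, \tag{24}$$

$$\rho_{k+1}\ge1\wedge c\sigma_kU_k^{-1/\alpha}\qquad\text{if }s_k=1,\ U_k<c,\ \mathcal E\le M/2. \tag{25}$$

**Step 2: discretization.** Put $r=e^{-\ell/(2\alpha)}$. Set $\hat\sigma_{i,k}=0$ if $\sigma_{i,k}\le r/K$, and $\hat\sigma_{i,k}=1\wedge2^{\lceil\log_2\sigma_{i,k}\rceil}$ otherwise. Each $\hat\sigma_{i,k}$ is a deterministic nondecreasing function of $T_k$ with at most $C\ell$ values. So the array $(\hat\sigma_{i,k})$ belongs to a deterministic set of at most $(CM\ell)^K$ *patterns*.

Fix a pattern and a cell. For $-1\le k<K$, define

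$$B_k=\Big(r^{\alpha'}+\sum_{k<m<K}\hat\sigma_m^{\alpha'}\Big)^{1/\alpha'},\qquad\bar\sigma_m=\max\{\hat\sigma_m,r/K\}.$$

Then $\sum_{m>k}\bar\sigma_m^{\alpha'}\le B_k^{\alpha'}$. Let $Q_k$ be the event that

$$U_m\ge\frac1{4K}\ \text{ for all }k<m<K,\qquad\sum_{k<m<K}(\bar\sigma_mH_m)^{\alpha'}\le4B_k^{\alpha'}\,\mathbb EH^{\alpha'}.$$

It depends only on variables from rounds after $k$, and $\mathbb P(Q_k)\ge\frac12$. If the pattern is the realized one and $B_k<1$, then $\sigma_m\le\bar\sigma_m$ for $m>k$. In that case (24) and Hölder's inequality give, on $Q_k$,

$$\rho_K\ge\rho_{k+1}-CB_k\big(\mathcal E^{1/\alpha}+K^{2/\alpha}\big). \tag{26}$$

**Step 3: costly events.** Let $t$ be a power of two with

$$K^3\le t\le\sqrt M\wedge e^{\ell/4}.$$

For large $\Lambda$ there are at least $\Lambda/5$ such values, and each satisfies $t^{1/\alpha}\sqrt r\le1$. We define an event $F$ of probability at least $\ell/(16t)$.

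If $B_{-1}\le\sqrt r$, take $F=Q_{-1}$. Otherwise let $\mathcal K=\{k\ge0:B_k\le\sqrt r\}$ and $\omega_k=(\hat\sigma_k/B_k)^\alpha$. Since $\alpha-1<1$,

$$(B_{k-1}/B_k)^\alpha=\big(1+\omega_k^{1/(\alpha-1)}\big)^{\alpha-1}\le1+\omega_k\le e^{\omega_k}.$$

As $B_{K-1}=r$, telescoping gives $\sum_{\mathcal K}\omega_k\ge\frac\alpha2\log\frac1r=\ell/4$. Choose $0\le\omega_k'\le\omega_k$ with sum $\ell/4$, and take

$$F=\bigcup_{k\in\mathcal K}\big(\{U_k<\omega_k'/t,\ s_k=1\}\cap Q_k\big).$$

The union is disjoint because $\omega_k'/t<1/(4K)$. So $\mathbb P(F)\ge\ell/(16t)$.

Suppose that the pattern is realized, $F$ occurs, and $\mathcal E\le M/2$. Then for some $k$ with $B_k\le\sqrt r$, the event $Q_k$ occurs and $\rho_{k+1}\ge ct^{1/\alpha}B_k$. In the first case this holds for $k=-1$, because $\rho_0=1$. In the second it follows from (25) and $\sigma_k\ge\hat\sigma_k/2$. Since $B_k\ge r$ and $t\ge K^3$, (26) implies

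$$\rho_K>r\quad\text{or}\quad\mathcal E\ge c_2t, \tag{27}$$

for a constant $c_2>0$. The same conclusion is immediate if $\mathcal E>M/2$.

**Step 4: counting.** For a fixed pattern and a fixed $t$, the events $F$ of different cells are independent. By Chernoff's inequality, at least $M\ell/(32t)$ of them occur, except with probability $\exp(-\ell\sqrt M/128)$. Since $K\le M^{1/10}$, a union bound makes this true for all patterns and all $t$, except with probability $e^{-\sqrt M}$.

Suppose that this holds and that $V_K\le e^{-\ell}$. At most $Me^{-\ell/2}\le M\ell/(64t)$ cells have $\rho_K>r$. By (27), for every $t$ at least $M\ell/(64t)$ cells have $\mathcal E_i\ge c_2t$. Summing over powers of two gives $\sum_tt\,\mathbf 1\{c_2t\le\mathcal E_i\}\le2\mathcal E_i/c_2$. Averaging over the cells,

$$\frac{2K}{c_2}\ge\frac\ell{64}\cdot\frac\Lambda5.$$

This is impossible if $c_1<c_2/640$. ∎

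### G. Proof of Proposition 1

Condition on the current models, whose average error is $V$. Let $e$ be the difference between one of the three averages and $\mu\nabla f_i(w_i)$. Its interference part has weight at most $Cn_0^{1-\alpha}V$. Its fading part has $\alpha$-th moment at most $Cn_0^{-\alpha/2}\|\Delta_i\|^\alpha$. By Lemma 1(b) and Markov's inequality,

$$\mathbb P(\|e\|^\alpha>s)\le\tau_i/s,\qquad\tau_i=Cn_0^{1-\alpha}\big(V+\|\Delta_i\|^\alpha\big).$$

Let $e_{(2)}$ be the second smallest of the three error norms. Independence gives $\mathbb P(e_{(2)}^\alpha>s)\le3(\tau_i/s)^2$, so $\mathbb Ee_{(2)}^\alpha\le4\tau_i$.

The closest pair is at distance at most $2e_{(2)}$ and contains one of the two best averages. Hence the selected vector is within $3e_{(2)}$ of $\mu\nabla f_i(w_i)$. Assumption 2 gives $\|\Delta_i-\eta\mu\nabla f_i(w_i)\|\le\sqrt{1-\kappa^{-2}}\,\|\Delta_i\|$. By Minkowski's inequality, the error $V'$ after the update satisfies

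$$(\mathbb EV')^{1/\alpha}\le\Big(\sqrt{1-\kappa^{-2}}+Cn_0^{-1/\alpha'}\Big)V^{1/\alpha}.$$

The factor is below one when $n_0$ is a large enough constant. ∎
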